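# Entropy Gain: The Optimal Noise for Many Queries in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central limit theorem for privacy loss describes how a given noise distribution behaves under composition. We determine, to first order, how well the best mechanism behaves. Consider n non-adaptive queries of sensitivity 1 on datasets of unrestricted size. Let n → ∞ and δ → 0 (δ = 0 is allowed), with ε anywhere between a constant and O(n). For every p ∈ [1, ∞], the least ℓ_p error of any (ε, δ)-differentially private mechanism is given, up to a factor 1 + o(1), by a one-dimensional entropy formula. For constant ε, the optimal worst-case error is asymptotically π√(2n ln(1/δ))/ε when ln(1/δ) = o(n), and it follows an explicit curve that reaches the error of pure privacy at δ = (√e/2)ⁿ. The Gauss mechanism has asymptotically optimal variance exactly when ε + ln(1/δ) = o(n). At fixed variance and subexponential δ, the optimal privacy loss per query is a Shannon capacity, which no i.i.d. noise attains. The upper bounds are existence results, based on Plünnecke's inequality.

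**Keywords:** differential privacy, composition, privacy loss, optimal noise, sumsets

## 1 Introduction

Sommer, Meiser and Mohammadi [19] showed that the privacy loss of a repeated mechanism approaches a Gauss distribution, whose parameters they call the *privacy loss class*. They ended by asking whether the Gauss mechanism has the best class for its variance. Behind this question stands a basic design problem: how accurately can n queries be answered under (ε, δ)-approximate differential privacy (ADP)?

The central limit theorem cannot settle this problem. It concerns independent noise, whereas a mechanism may correlate its errors and let them depend on the data. It also describes the center of the privacy loss distribution, whereas a small δ probes the tail.

For ε ≤ 1 and small δ, the optimal error is known up to constant factors [10, 14, 20]. Sharp constants are known for a single query [13], for independent noise [1, 2], and for the squared error of additive noise at fixed privacy parameters [11, 23]. This paper gives one formula that covers all mechanisms, all ℓ_p errors, and every rate at which δ tends to zero.

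### 1.1 Contribution

Let h denote differential entropy and I mutual information. The *entropy gain* of a real random variable Z is

$$\Gamma_c(Z)=\sup\{\,h(Z+A)-h(Z)\;:\;|A|\le 1,\ I(A;Z)\le c\,\}.$$

It measures how much entropy a bounded shift can add if the shift knows c nats about the noise.

**Informal Theorem 2.** *Let n → ∞ and δ → 0, with ε between a constant and O(n). The optimal normalized ℓ_p error for n non-adaptive queries of sensitivity 1, on datasets of unrestricted size, is*

$$(1+o(1))\,\inf\{\,\|Z\|_{L^p}\;:\;\Gamma_{\ln(1/\delta)/n}(Z)\le \varepsilon/n\,\}.$$

In this setting we obtain the following.

(*a*) We evaluate the formula in closed form for the worst-case error when ε = o(min{n, ln(1/δ)}). This gives the sharp constant in the problem of Steinke and Ullman [20]. It also locates the value of δ below which ADP has no first-order advantage over pure privacy (Corollary 1).

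(*b*) We determine exactly when the Gauss mechanism has asymptotically optimal variance (Corollary 2).

(*c*) At every fixed variance σ², and for subexponential δ, dependent noise achieves privacy loss ½ ln(1 + σ⁻²) + o(1) per query. This is strictly less than the mean of the privacy loss class of any i.i.d. noise with that variance (Corollary 3).

(*d*) Our main tool is non-asymptotic and applies to every finite set of integer shifts. If all shifts of one distribution are approximately dominated by some *other* distribution, then private noise with nearly the same ε exists near the support of the first (Theorem 1).

## 2 Overview

**Where the formula comes from:** Suppose the noise is uniform on the vectors whose coordinates are empirically distributed like Z. These occupy a volume of about $e^{nh(Z)}$. A fixed shift lines up with the noise like a pair (A, Z) with probability about $e^{-nI(A;Z)}$. ADP must account for this event whenever its probability exceeds δ. The shifted noise then lies in a region of volume about $e^{nh(Z+A)}$. Throughout that region, the density must be at least $e^{-\varepsilon}$ times the original one. Since the total mass is 1, this forces ε ≥ nΓ_c(Z).

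**Why it is achievable:** The mass placed in the new region has shifts of its own, which need protection too, and so on. A priori, these later rounds could be more expensive than the first.

We first protect only about $e^\varepsilon/\delta$ shifts. Their exceptional events are small enough to be absorbed, so the first round becomes a bound on the size of a sumset. Plünnecke's inequality then bounds all later rounds at the same growth rate. This gives *pure* privacy against the chosen shifts.

Next we sample the shifts from an arbitrary distribution and choose the protecting noise of maximal entropy. One more sample barely changes this choice, so it also protects a fresh shift, up to an error comparable to δ. The minimax theorem turns this into one noise distribution for all shifts.

**Small budgets:** When ε = o(n), the noise is much wider than the sensitivity, and counting empirical distributions is too coarse. We replace the counting by expansions in the size of the shift and keep the same two general tools.

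## 3 Related Work

Steinke and Ullman [20] proved a lower bound of order √(n ln(1/δ))/ε. They also gave a pure mechanism with worst-case error O(n/ε), an instance of the K-norm mechanism [15]. Dagan and Kur [10] and Ghazi, Kumar and Manurangsi [14] matched the lower bound for the worst-case error up to constant factors. The mechanism of [10] also handles adaptive queries and bounds the error with probability one. We claim neither property.

Alghamdi et al. optimize i.i.d. noise under many compositions. Their cactus mechanisms [1] minimize the mean of the privacy loss and numerically improve on the Gauss mechanism. Their Schrödinger mechanisms [2] minimize Fisher information in the limit of small sensitivity. Our formula reduces to minimal Fisher information when ε + ln(1/δ) = o(n). The constant π then comes from the classical minimum on an interval [6]. In that range our contribution is a converse for arbitrary mechanisms, with a matching upper bound for all such δ.

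Dong, Su and Zhang [11] prove a central limit theorem for certain log-concave noise and deduce that Gauss noise is optimal in that family. Wei, Bienstock and Polychroniadou [23] prove its asymptotic optimality among additive mechanisms for ℓ₂ sensitivity, squared error, fixed ε and small fixed δ. Cuff and Yu [9] relate differential privacy to mutual information by inequalities.

We borrow several techniques. Averaging to obtain additive noise is standard [1, 5]. Our covers resemble smooth max-information [4], and Lemma 2 is a change of measure in the style of [22]. Sampling constraints is the scenario method [7], and the entropy inequality used with it is Topsøe's [21]. The sumset bound is Plünnecke's inequality in the form due to Petridis [18].

## 4 Covers and Private Noise

This section sets up the problem and states the two general tools. The proofs are in Appendix B.

| Symbol | Meaning |
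|---|---|
| L, r, c | ln(1/δ), ε/n and L/n, with c = ∞ if δ = 0 |
| $\Vert z\Vert_p$ | $(\frac1n\sum_i\lvert z_i\rvert^p)^{1/p}$, or $\max_i\lvert z_i\rvert$ if p = ∞ |
| $\lvert\nu\rvert_p$ | $L^p$ norm of a random variable with law ν |
| $K_q$ | the integer cube $\{-q,\dots,q\}^n$ |
| H | Shannon entropy, in nats |
| ψ(m) | ½[(1+m) ln(1+m) + (1−m) ln(1−m)] |

**Table 1.** Notation. On [−1, 1], the function ψ is convex and m²/2 ≤ ψ(m) ≤ m² ln 2.

### 4.1 Mechanisms and Lattice Noise

A dataset X is a finite multiset of records in [−1, 1]ⁿ, and Σ(X) is their sum. Neighboring datasets differ by adding or removing one record. A mechanism M is (ε, δ)-ADP if $\Pr[M(X)\in S]\le e^\varepsilon\Pr[M(X')\in S]+\delta$ for all neighbors X, X′ and all events S. Its *error* on X is the random variable $\|M(X)-\Sigma(X)\|_p$.

**Definition 4.1 (Optimal error).** *With the infimum over all (ε, δ)-ADP mechanisms,*

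$$\mathrm{Err}_p(n,\varepsilon,\delta)=\inf_M\sup_X\big(\mathbb E\|M(X)-\Sigma(X)\|_p^2\big)^{1/2}.$$

Our mechanisms use the data only through Σ(X). The upper bounds therefore apply to any n fixed queries of sensitivity 1.

**Definition 4.2 (Private noise).** *A distribution w on ℤⁿ is (ε, δ)-private for K ⊂ ℤⁿ if $\sum_z(w(z)-e^\varepsilon w(z+a))_+\le\delta$ for all a ∈ K.*

**Lemma 1 (Reduction to lattice noise).** *Let q ≥ 1 be an integer.*

1. *If W ∼ w is (ε, δ)-private for $K_q$, then $(\lfloor q\Sigma(X)\rfloor+W)/q$ is (ε, δ)-ADP and has error at most $(\|W\|_p+1)/q$.*
2. *Suppose an (ε, δ)-ADP mechanism has error at most α with probability at least β on every dataset. Then for every δ′ > δ there is noise W, (ε, δ′)-private for $K_q$, with $\Pr[\|W\|_p\le q\alpha+1]\ge\beta$.*

### 4.2 From Covers to Private Noise

**Definition 4.3 (Cover).** *A set T ⊂ ℤⁿ has an (ε, δ)-cover for K if there are probability distributions f on T and g on ℤⁿ with*

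$$\sum_z\big(f(z)-e^\varepsilon g(z+a)\big)_+\le\delta\qquad\text{for all }a\in K.$$

If w is (ε, δ)-private and w(T) ≥ β, then conditioning w on T gives an (ε + ln(1/β), δ/β)-cover. A cover looks much weaker than privacy, since it demands nothing of the shifts of g. The following theorem shows that it suffices.

**Theorem 1 (Covers yield private noise).** *Let $K\subset K_q$ and $T\subset[-R,R]^n\cap\mathbb Z^n$. Suppose T has an (ε, δ)-cover for K, where ε ≥ 0. For γ > 0 put*

$$V_\gamma=\sum_{k\ge1}k^2e^{-\gamma k},\qquad \bar H=n\ln\!\big(6(1+R+q\sqrt{V_\gamma})\big).$$

*Then there is noise W that is $\big(\varepsilon+4\gamma,\ 4\bar He^{2\gamma}(1+2/\gamma)^2\delta\big)$-private for K and satisfies*

$$\mathbb E\min_{t\in T}\|W-t\|_\infty^2\le q^2V_\gamma .$$

### 4.3 A Lower Bound from Two Kernels

In the next lemma, P chooses a shift after seeing the noise, and Q guesses the shift from the shifted noise.

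**Lemma 2 (Two kernels).** *Let w be (ε, δ)-private for K. Let $P_0$, P(·|z) and Q(·|y) be positive probability distributions on K, for all z, y ∈ ℤⁿ. Draw W ∼ w and A ∼ P(·|W). For all real u and v,*

$$\Pr\Big[\ln\frac{P(A|W)}{P_0(A)}\le u\ \text{ and }\ \ln\frac{Q(A|W+A)}{P(A|W)}\ge v\Big]\le e^{\varepsilon-v}+e^u\delta .$$

## 5 The Entropy Gain Formula

### 5.1 The Main Theorem

**Definition 5.1 (Entropy gain).** *Let Z have a finite mean and finite differential entropy, and let c ∈ [0, ∞]. Then $\Gamma_c(Z)$ is the supremum of h(Z+A) − h(Z) over all A, jointly distributed with Z, such that |A| ≤ 1 and I(A;Z) ≤ c. Variables without a density have h = −∞. For r > 0,*

$$E_p(r,c)=\inf\{\|Z\|_{L^p}:\Gamma_c(Z)\le r\}.$$

A sequence of parameters (n, ε, δ) is *admissible* if n → ∞, δ → 0, and 1/B ≤ ε ≤ Bn for some constant B. The value δ = 0 is allowed.

Positive numbers α, varying along the sequence, form a *threshold* if both of the following hold:

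- $\mathrm{Err}_p\le(1+o(1))\alpha$.
- For every η > 0 and every sequence of (ε, δ)-ADP mechanisms, $\inf_X\Pr[\text{error}\le(1-\eta)\alpha]\to0$.

In particular, $\mathrm{Err}_p\sim\alpha$, and the optimal expected error has the same asymptotics.

**Theorem 2 (The entropy gain formula).** *Fix p ∈ [1, ∞]. For every admissible sequence, $E_p\big(\varepsilon/n,\ \ln(1/\delta)/n\big)$ is a threshold.*

We prove this along subsequences on which $(r,c)\to(r_*,c_*)\in[0,B]\times[0,\infty]$.

### 5.2 Noise at the Scale of the Sensitivity

For an integer variable N ∼ ν with finite mean, let $\Gamma^q_c(\nu)$ be the supremum of

$$H(N+A)-H(N)=H(A|N)-H(A|N+A)$$

over A ∈ {−q, …, q} with I(A;N) ≤ c.

**Lemma 3 (Properties of the gain).**

1. *If ν is the law of ⌊qZ⌋, then $\Gamma^q_c(\nu)\le\Gamma_c(Z)$.*
2. *If U is uniform on [0, 1) and independent of N ∼ ν, then $\Gamma_c((N+U)/q)\le\Gamma^q_c(\nu)$.*
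3. *$\Gamma_c^q(\nu)$ is jointly continuous in c and ν, with total variation distance on ν.*
4. *$0<E_p(r,c)<\infty$, and requiring $\Gamma_c(Z)<r$ does not change the infimum.*

**Proposition 1.** *If an admissible sequence has $(r,c)\to(r_*,c_*)$ with $r_*>0$, then $E_p(r_*,c_*)$ is a threshold.*

### 5.3 Noise Much Wider than the Sensitivity

**Definition 5.2 (Linearized gain).** *Let ν be a probability measure on ℝ. A smooth, odd, compactly supported function m is c-feasible for ν if*

- *$\sup|m|<1$ and $\int\psi(m)\,d\nu\le c$, in the case c > 0;*
- *$\int m^2\,d\nu\le1$, in the case c = 0.*

*Let $F_c(\nu)$ be the supremum of $\int m'\,d\nu$ over feasible m, and let $\kappa_p(c)=\inf\{|\nu|_p:F_c(\nu)\le1\}$.*

The quantity $F_0(\nu)^2$ is the Fisher information of the symmetrization of ν, in Huber's variational form [16]. Dilating ν by λ divides $F_c$ by λ.

Call a density φ *regular* if, for some R, it is even, smooth, positive on (−R, R), zero elsewhere, and proportional to $e^{-1/(R-|x|)}$ near ±R.

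**Lemma 4 (Regular densities suffice).** *We have $0<\kappa_p(c)<\infty$. For every $\alpha>\kappa_p(c)$ there is a regular φ with $|\varphi|_p<\alpha$ and $F_c(\varphi)<1$.*

**Proposition 2.** *If an admissible sequence has $(r,c)\to(0,c_*)$, then $\kappa_p(c_*)/s$ is a threshold, where*

$$s=r\ \text{ if }c_*>0,\qquad s=\sqrt{2r+2c}-\sqrt{2c}\ \text{ if }c_*=0.$$

## 6 Evaluation

We evaluate the formula in three cases. The calculations are in Appendix A.

### 6.1 Worst-Case Error

**Corollary 1.** *For 0 < c < ∞,*

$$\kappa_\infty(c)=\inf_{\theta>0}\int_0^1\frac{\theta+c}{\theta+\psi(m)}\,dm .$$

*As c ↓ 0, $\kappa_\infty(c)\sim\pi\sqrt{2c}$. For c ∈ (0, ∞], we have $\kappa_\infty(c)=1$ if c ≥ ln 2 − ½, and $\kappa_\infty(c)<1$ otherwise. For admissible sequences with ε = o(min{n, L}),*

$$\mathrm{Err}_\infty(n,\varepsilon,\delta)\sim\frac n\varepsilon\;\kappa_\infty\!\Big(\frac{\ln(1/\delta)}n\Big).$$

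The transition lies at δ = (√e/2)ⁿ. Its reciprocal is the exponential threshold at which random vertices of the cube span most of its volume [12]. This agrees with the proof of Theorem 1, which for constant ε protects about 1/δ random shifts.

### 6.2 The Gauss Mechanism

Let $\sigma_G(n,\varepsilon,\delta)$ be the least standard deviation for which independent Gauss noise is (ε, δ)-ADP, with $\sigma_G=\infty$ if δ = 0.

**Corollary 2.** *For admissible sequences, $\mathrm{Err}_2/\sigma_G\to1$ if and only if ε + L = o(n). In that case, $\mathrm{Err}_\infty\sim\pi\sigma_G$. For every admissible sequence,*

$$\mathrm{Err}_2(n,\varepsilon,\delta)\le\frac{1+o(1)}{\sqrt{e^{2\varepsilon/n}-\delta^{2/n}}-\sqrt{1-\delta^{2/n}}}.\tag{1}$$

### 6.3 Independent vs Dependent Noise

When c = 0, the shift is independent of the noise, so $\Gamma_0(Z)=\sup_{|A|\le1}I(A;A+Z)$. This is the capacity of the additive noise channel with an amplitude constraint. By Proposition 1, it takes over the role that the mean of the privacy loss class plays for i.i.d. noise.

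**Corollary 3.** *Fix σ > 0, and let δ → 0 with L = o(n). Adding i.i.d. noise from any fixed distribution of variance at most σ² requires*

$$\liminf\frac\varepsilon n\ \ge\ \frac12\int_0^1\frac{dt}{\sigma^2+t(1-t)}.$$

*In contrast, for large n, mean squared error at most σ² per query is achievable with ε = rn for every*

$$r>\frac12\int_0^1\frac{dt}{\sigma^2+t}=\frac12\ln\big(1+\sigma^{-2}\big).$$

At σ = 1, the Gauss mechanism loses 0.5 per query, and every i.i.d. mechanism loses at least 0.430. Dependent noise achieves 0.347.

## 7 Conclusion and Future Work

For non-adaptive queries and admissible parameters, the entropy gain determines the optimal error to first order. The Gauss mechanism, Fisher information, pure privacy and channel capacity each describe a limiting case of it.

Three questions remain open. Theorem 1 does not provide an efficient sampler. Our upper bounds are not proved for adaptive queries. Finally, at fixed variance we determine the term of ε that is linear in n. We do not determine the next term, which corresponds to the variance of a privacy loss class.

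## References

[1] W. Alghamdi, S. Asoodeh, F. Calmon, O. Kosut, L. Sankar, F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," arXiv:2207.00420, 2022.

[2] W. Alghamdi et al., "Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity," *ISIT*, 2023.

[3] R. Alicki, M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, 2004.

[4] M. Berta, M. Christandl, R. Renner, "The quantum reverse Shannon theorem based on one-shot information theory," *Commun. Math. Phys.*, 2011.

[5] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar, "Unconditional differentially private mechanisms for linear queries," *STOC*, 2012.

[6] P. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, 1981.

[7] G. Calafiore, M. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, 2005.

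[8] T. Cover, J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[9] P. Cuff, L. Yu, "Differential privacy as a mutual information constraint," *CCS*, 2016.

[10] Y. Dagan, G. Kur, "A bounded-noise mechanism for differential privacy," arXiv:2012.03817.

[11] J. Dong, W. Su, L. Zhang, "A central limit theorem for differentially private query answering," arXiv:2103.08721, 2021.

[12] M. Dyer, Z. Füredi, C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Struct. Algorithms*, 1992.

[13] Q. Geng, P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Trans. Inf. Theory*, 2016.

[14] B. Ghazi, R. Kumar, P. Manurangsi, "On avoiding the union bound when answering multiple differentially private queries," *COLT*, 2021.

[15] M. Hardt, K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[16] P. Huber, *Robust Statistics*, Wiley, 1981.

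[17] T. Nishiyama, I. Sason, "On relations between the relative entropy and χ²-divergence, generalizations and applications," *Entropy*, 2020.

[18] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, 2012.

[19] D. Sommer, S. Meiser, E. Mohammadi, "Privacy loss classes: The central limit theorem in differential privacy," *PoPETs*, 2019.

[20] T. Steinke, J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, 2016.

[21] F. Topsøe, "Some inequalities for information divergence and related measures of discrimination," *IEEE Trans. Inf. Theory*, 2000.

[22] S. Verdú, T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, 1994.

[23] Y. Wei, A. Bienstock, A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," arXiv:2606.08681, 2026.

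## A Examples

We use two classical facts. The least Fisher information at second moment 1 is 1, and the least Fisher information on [−1, 1] is π² [6]. Hence $\kappa_2(0)=1$ and $\kappa_\infty(0)=\pi$.

### A.1 Worst-Case Error (Corollary 1)

Let $R_\theta$ be the integral in the statement. The solution of

$$m_\theta'=\frac{\theta+\psi(m_\theta)}{\theta+c},\qquad m_\theta(0)=0,$$

is odd and reaches ±1 at $\pm R_\theta$.

*Upper bound.* Write $m=m_\theta$, and let ν have density φ ∝ 1/(θ + ψ(m)) on $[-R_\theta,R_\theta]$. Then −φ′/φ = ψ′(m)/(θ + c). Let u be feasible, and integrate by parts. The boundary terms of (u − m)φ are nonpositive because |u| < 1. By convexity of ψ,

$$\int(u-m)'\,d\nu\le\int\frac{(u-m)\psi'(m)}{\theta+c}\,d\nu\le\frac{c-\int\psi(m)\,d\nu}{\theta+c}=1-\int m'\,d\nu .$$

Thus $F_c(\nu)\le1$ and $\kappa_\infty(c)\le R_\theta$.

*Lower bound.* Let ν be supported on [−R, R] with $R<\inf_\theta R_\theta$. Each $m_\theta$ extends from this interval to a smooth, odd, compactly supported function of modulus below 1. The integral $\int\psi(m_\theta)\,d\nu$ is continuous in θ and tends to 0 as θ → 0.

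If it equals c for some θ, then that $m_\theta$ is feasible and $\int m_\theta'\,d\nu=1$. Otherwise every $m_\theta$ is feasible, and $\int m_\theta'\,d\nu\to1$ as θ → ∞. Either way $F_c(\nu)\ge1$. Applying this to a slight dilation of ν gives $F_c(\nu)>1$, which proves the formula.

*Shape of the curve.* We have $\bar\psi:=\int_0^1\psi=\ln2-\frac12$. Jensen's inequality gives $R_\theta\ge(\theta+c)/(\theta+\bar\psi)$, while $R_\theta=1+(c-\bar\psi)/\theta+O(\theta^{-2})$ as θ → ∞. This locates the transition. The case c = ∞ follows from $F_\infty=F_{\ln2}$.

Taking θ = c and using ψ ≥ m²/2 gives $\kappa_\infty(c)\le\pi\sqrt{2c}$. Since $R_\theta\ge\theta/(\theta+1)$, nearly optimal θ tend to 0 with c. For such θ,

$$R_\theta\sim\frac{\pi(\theta+c)}{\sqrt{2\theta}}\ge\pi\sqrt{2c}.$$

The error estimate now follows from Proposition 2. If $c_*>0$, use that $\kappa_\infty$ is concave and eventually constant, hence continuous on (0, ∞]. If $c_*=0$, then r = o(c) gives $s\sim r/\sqrt{2c}$. ∎

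### A.2 Gauss Mechanism (Corollary 2)

With μ = √n/σ, the worst-case privacy loss is Y ∼ N(μ²/2, μ²), and the tight δ is $\mathbb E(1-e^{\varepsilon-Y})_+$ [19]. For every η > 0, this lies between $(1-e^{-\eta/B})\Pr[Y>(1+\eta)\varepsilon]$ and Pr[Y > ε]. For δ > 0, the Gauss tail estimate therefore gives $\sigma_G\sim1/s_G$, where

$$s_G^2+2s_G\sqrt{2c}=2r.$$

If r, c → 0, then $s_G$ is the s of Proposition 2. This yields both asymptotic equalities.

Now let Z ∼ N(0, σ²). If A has correlation ρ with Z, then I(A;Z) ≥ −½ ln(1 − ρ²). So I(A;Z) ≤ c implies $\rho\le t:=\sqrt{1-e^{-2c}}$. Since Gauss distributions maximize entropy for their variance,

$$\Gamma_c(Z)\le\tfrac12\ln\big(1+2t/\sigma+1/\sigma^2\big).$$

Hence $E_2(r,c)\le1/s_1$, where $s_1^2+2s_1t=e^{2r}-1$. With Theorem 2, this is (1).

Finally, suppose a subsequence has $(r_*,c_*)\ne(0,0)$. If $r_*>0$, then $t\le\sqrt{2c}$ and $e^{2r_*}-1>2r_*$ give $\lim s_G/s_1<1$. If $r_*=0$, then $s_G/s_1\to\sqrt{(1-e^{-2c_*})/(2c_*)}<1$. ∎

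### A.3 Independent Noise (Corollary 3)

Achievability follows from (1). The lower bound uses a known moment inequality [17], whose proof we recall.

Let f₀ and f₁ be the densities of the noise and of its shift by 1, with respect to a common dominating measure. Put $f_t=(1-t)f_0+tf_1$. Then

$$\mathrm{KL}(f_0\|f_1)+\mathrm{KL}(f_1\|f_0)=\int_0^1\!\!\int\frac{(f_1-f_0)^2}{f_t}\,dt\ \ge\int_0^1\frac{dt}{\sigma^2+t(1-t)}.$$

The inequality is Cauchy–Schwarz: the two means differ by 1, and $f_t$ has variance at most σ² + t(1 − t).

Take neighbors that differ by the all-ones record, ordered so as to give the larger divergence. Their privacy loss is a sum of n i.i.d. terms with that mean, which may be infinite. If ε/n stays below the mean by a constant, the law of large numbers forces δ → 1. ∎

## B Proofs

**Proof of Lemma 1.** Part 1 holds because $\lfloor q\Sigma(X)\rfloor$ changes by an element of $K_q$ between neighbors.

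For part 2, build a random dataset X that contains each record a/q, for $a\in K_q$, with an independent multiplicity uniform on {1, …, N}. Put $W=\lfloor qM(X)\rfloor-q\Sigma(X)$. The accuracy claim is immediate.

Removing one copy of a/q decreases qΣ(X) by a and changes the law of X by 1/N in total variation. Therefore

$$\Pr[W\in S]\le e^\varepsilon\Pr[W\in S+a]+\delta+e^\varepsilon/N.$$

Take N large. ∎

**Proof of Theorem 1.** We use the following result.

*Claim (Plünnecke–Petridis [18]). Let S and C be finite nonempty subsets of an abelian group with |S + C| ≤ λ|S|. Then some nonempty S′ ⊂ S satisfies |S′ + kC| ≤ λᵏ|S′| for all k ≥ 1, where kC is the k-fold sumset.*

Let 𝒲 be the set of distributions that satisfy the moment bound in the theorem. It is nonempty, convex and compact in ℓ¹.

An integer variable with mean modulus b has entropy at most ln(2e(1 + b)). Hence $0\le H\le\bar H$ on 𝒲. Entropy is also upper semicontinuous on 𝒲. Indeed, with $\rho(z)\propto e^{-\sum_i|z_i|}$ we have $H(w)=\mathbb E_w[-\ln\rho]-\mathrm{KL}(w\|\rho)$. The first term is continuous on 𝒲, and KL is lower semicontinuous.

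For C ⊂ K, define the closed convex set

$$\mathcal W_C=\{w\in\mathcal W:\ w(z)\le e^{\varepsilon+2\gamma}w(z+a)\text{ for all }z\in\mathbb Z^n,\ a\in C\}.$$

*Step 1: $\mathcal W_C$ is nonempty if $|C|\le N:=(e^\gamma-1)e^\varepsilon/\delta$.* We may assume C is nonempty. Let f, g be the cover. Pointwise,

$$\max_{a\in C}f(y-a)\le e^\varepsilon g(y)+\sum_{a\in C}\big(f(y-a)-e^\varepsilon g(y)\big)_+ .$$

Summing over y gives

$$\int_0^\infty\big|\{f>t\}+C\big|\,dt=\sum_y\max_{a\in C}f(y-a)\le e^\varepsilon+|C|\delta\le e^{\varepsilon+\gamma}.$$

Since $\int_0^\infty|\{f>t\}|\,dt=1$, some nonempty level set S ⊂ T has $|S+C|\le e^{\varepsilon+\gamma}|S|$. Take S′ from the claim. Let d(z) be the least k ≥ 0 with z ∈ S′ + kC, or ∞ if there is none. Define

$$w(z)\propto e^{-(\varepsilon+2\gamma)d(z)}.$$

The normalizing constant is finite and at least |S′|, so $w(d=k)\le e^{-\gamma k}$. The distance from z to T is at most q·d(z), which shows w ∈ 𝒲. Also d(z + a) ≤ d(z) + 1 for a ∈ C, so $w\in\mathcal W_C$.

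If δ = 0, take C = K and we are done. If N < 1, then δ > γ and the second privacy parameter in the theorem exceeds 1, so any element of 𝒲 works. Assume from now on that 1 ≤ N < ∞.

*Step 2: stability.* For |C| ≤ N, fix an entropy maximizer $w_C$ in $\mathcal W_C$. Let $u=w_C$ and $v=w_{C\cup\{a\}}$, and put

$$\Delta=\sum_z\frac{(u(z)-v(z))^2}{u(z)+v(z)}.$$

The midpoint of u and v lies in $\mathcal W_C$. Consequently

$$H(u)-H(v)\ge2H\Big(\frac{u+v}2\Big)-H(u)-H(v)=\sum_z(u+v)\,\psi\Big(\frac{u-v}{u+v}\Big)\ge\frac\Delta2 .$$

Put $\rho_1=(u-e^\gamma v)_+$ and $\rho_2=(v-e^\gamma u)_+$. Where either is positive, |u − v|/(u + v) ≥ tanh(γ/2). Hence $\sum_z(\rho_1+\rho_2)\le\coth(\gamma/2)\Delta$.

Passing from u to v, shifting by a, and returning to u gives

$$u(z)\le e^{\varepsilon+4\gamma}u(z+a)+e^{\varepsilon+3\gamma}\rho_2(z+a)+\rho_1(z).$$

Write $D_a(u)=\sum_z(u(z)-e^{\varepsilon+4\gamma}u(z+a))_+$. We have shown

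$$D_a(w_C)\le2e^{\varepsilon+3\gamma}\coth(\gamma/2)\,\big(H(w_C)-H(w_{C\cup\{a\}})\big).\tag{2}$$

*Step 3: sampling and minimax.* Let μ be any distribution on K. Draw $a_1,\dots,a_k$ independently from μ, where k = ⌊N⌋ ≥ N/2.

Sum (2) over $C=\{a_1,\dots,a_j\}$ and $a=a_{j+1}$, for 0 ≤ j < k. The entropy differences telescope to at most $\bar H$. Since $a_{j+1}$ is independent of its predecessors, some w ∈ 𝒲 satisfies

$$\mathbb E_{a\sim\mu}D_a(w)\le\frac{4\bar He^{\varepsilon+3\gamma}\coth(\gamma/2)}{N}\le4\bar He^{2\gamma}(1+2/\gamma)^2\delta .$$

The left side is continuous and convex in w, and linear in μ. By the minimax theorem, a single w ∈ 𝒲 satisfies the bound for every μ, and hence for every a ∈ K. ∎

**Proof of Lemma 2.** Write $w(z)\le e^\varepsilon w(z+a)+\rho_a(z)$, where $\rho_a\ge0$ has total mass at most δ. For (z, a) in the event,

$$w(z)P(a|z)\le e^{\varepsilon-v}w(z+a)Q(a|z+a)+e^uP_0(a)\rho_a(z).$$

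Sum over z and a. ∎

**Proof of Lemma 3.** *Part 1.* Write qZ = N + U with N = ⌊qZ⌋. Given an integer shift A, take it conditionally independent of U given N. Then I(A;Z) = I(A;N) and h(qZ) = H(N) + h(U|N). Moreover,

$$h(qZ+A)=H(N+A)+h(U|N+A)\ge H(N+A)+h(U|N,A),$$

and h(U|N,A) = h(U|N). Subtracting proves the claim.

*Part 2.* For a real shift with |A| ≤ q, let A′ = ⌊U + A⌋ ∈ {−q, …, q}. Then

$$I(A';N)\le I(A,U;N)=I(A;N|U)\le I(A;N+U).$$

Also h(N + U + A) ≤ H(N + A′) and h(N + U) = H(N).

*Part 3.* For A in a fixed finite alphabet, the conditional entropy of A is uniformly continuous in the joint law, whatever the conditioning alphabet [3]. So for a fixed channel from N to A, the gain and I(A;N) are continuous in ν, uniformly over channels.

It remains to repair a channel with I(A;N) ≤ c + η. If c ≥ √η, mix it with weight √η with a channel that ignores N. By convexity, the information drops to at most c. If c < √η, Pinsker's inequality shows that the joint law is close to the product of its marginals, and we use that product. Both repairs change the gain by o(1) as η → 0.

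*Part 4.* The uniform distribution on [−R, R] has gain at most ln(1 + 1/R), so $E_p<\infty$. An independent uniform shift gives

$$\Gamma_c(Z)\ge\ln2-h(Z)\ge-1-\ln\|Z\|_{L^1},$$

so $E_p>0$.

Suppose $\Gamma_c(Z)\le r$, and let λ > 1 and b = 1 − 1/λ. Take |A| ≤ 1/λ with I(A;Z) ≤ c, and let U be independent and uniform on [−b, b]. Then A + U is an allowed shift, and the entropy power inequality [8] gives

$$e^{2h(Z+A)}+4b^2\le e^{2h(Z+A+U)}\le e^{2h(Z)+2r}.$$

Hence $\Gamma_c(\lambda Z)<r$. Let λ ↓ 1. ∎

Both lower bounds use the following compactness fact. The *type* of a vector is the empirical distribution of its coordinates.

**Lemma 5 (Limit type).** *Suppose random vectors Y satisfy $\Pr[\|Y\|_p\le\alpha+o(1)]\ge\beta>0$. There are a subsequence and a law ν with $|\nu|_p\le\alpha$ such that the type of Y lies in each weak neighborhood of ν with probability bounded away from zero. If the vectors are integer valued, ν is supported on ℤ.*

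*Proof.* The sets $\{\nu:|\nu|_p\le\alpha'\}$ are weakly compact. Restrict the law of the type to the stated event. Along a subsequence, these measures converge weakly to a measure of mass at least β, supported on $\{|\nu|_p\le\alpha\}$. Choose ν in its support and apply the portmanteau theorem. The laws on ℤ form a closed set, which gives the last claim. ∎

Whenever we apply Lemma 1(2) below, we take δ′ = 2δ, or $\delta'=e^{-n^2}$ if δ = 0.

**Proof of Proposition 1.** *Upper bound.* Fix q and Z with $\Gamma_{c_*}(Z)<r_*$. Truncate the law of ⌊qZ⌋ and approximate it by types $\nu_n$ of length n on a fixed finite alphabet. By Lemma 3, there is η > 0 such that, for large n,

$$\Gamma^q_{c_*+\eta}(\nu_n)\le r_*-\eta,\qquad|\nu_n|_p\le q\|Z\|_{L^p}+2.$$

Let T be the set of vectors of type $\nu_n$. Let G consist of the vectors in $T+K_q$ whose type has entropy at most $H(\nu_n)+r_*-\eta$. Then T ⊂ G, and counting types [8] gives $|G|/|T|\le n^{O(1)}e^{n(r_*-\eta)}$.

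Fix $a\in K_q$. If z ∈ T and the joint type of (a, z) has mutual information at most $c_*+\eta$, then z + a ∈ G. By the same counting, the remaining z form a fraction of T that is at most

$$\delta_0=n^{O(1)}e^{-n(c_*+\eta)},$$

with δ₀ = 0 if $c_*=\infty$. The uniform distributions on T and G are therefore a (ln(|G|/|T|), δ₀)-cover.

Apply Theorem 1 with γ = √n. It adds o(n) to the first parameter and multiplies the second by $e^{o(n)}$. The resulting noise is (ε, δ)-private for large n. Since $V_\gamma\to0$, Lemma 1 gives $\limsup\mathrm{Err}_p\le\|Z\|_{L^p}+3/q$. Let q → ∞ and use Lemma 3(4).

*Lower bound.* Suppose that, along a subsequence, ADP mechanisms have error at most α with probability at least β > 0 on every dataset. Fix q. Lemmas 1 and 5 give private noise W and a limit type ν on ℤ with $|\nu|_p\le q\alpha+1$. We claim that $\Gamma^q_{c_*}(\nu)\le r_*$.

Otherwise, some channel P from N ∼ ν to A has $I:=I(A;N)\le c_*$ and gain above $r_*$. If $c_*=0$, take P constant in its input. Mix P slightly with the uniform distribution. Its entries are now bounded below, its gain still exceeds $r_*$, and $I<c_*$ if $c_*>0$.

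Let P₀ be the law of A. Let Q be the conditional law of A given N + A, also mixed slightly with the uniform distribution. For some η > 0,

$$\mathbb E\ln\frac{P(A|N)}{P_0(A)}=I,\qquad\mathbb E\ln\frac{Q(A|N+A)}{P(A|N)}\ge r_*+3\eta,$$

and $I+3\eta\le c_*$ if $c_*>0$.

Apply Lemma 2 to the n-fold products of these kernels. Take $v=n(r_*+\eta)$ and u = n(I + 2η). If $c_*=0$, the first log-ratio vanishes and we take u = 0 instead.

Given W, both log-ratios are sums of independent bounded terms. If the type of W lies in a small neighborhood of ν, Chebyshev's inequality shows that the event in Lemma 2 has conditional probability 1 − o(1). Its probability thus stays bounded away from zero. But $e^{\varepsilon-v}+e^u\delta'\to0$, a contradiction.

Lemma 3(2) now gives $E_p(r_*,c_*)\le\alpha+2/q$ for every q. ∎

**Proof of Lemma 4.** Every feasible m has $\int m^2\,d\nu\le1$. So a regular density k has $F_c(k)\le\sqrt{J(k)}<\infty$, where $J(k)=\int k'^2/k$. By dilation, $\kappa_p(c)<\infty$.

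A test function of sufficiently small modulus is feasible for every ν. Choosing one with m′(0) = 2 shows that $F_c(\nu)>1$ when $|\nu|_p$ is small. Hence $\kappa_p(c)>0$.

Now start from ν with $F_c(\nu)\le1$ and $|\nu|_p<\alpha$. Symmetrizing ν changes neither quantity, because test functions are odd. We modify ν in three steps, using that ψ and the square are convex and vanish at 0.

1. If p < ∞, take an even smooth cutoff 0 ≤ χ ≤ 1, and put ν₁ = χ²ν/N with $N=\int\chi^2\,d\nu$. If m is feasible for ν₁, then χ²m is feasible for ν. By the product rule, $NF_c(\nu_1)\le F_c(\nu)+2\sup|\chi'|$. If p = ∞, put ν₁ = ν.
2. Convolve ν₁ with a narrow, even, smooth, compactly supported density to get ν₂. By Jensen's inequality, $F_c(\nu_2)\le F_c(\nu_1)$.
3. Put φ = (1 − η)ν₂ + ηk, where k is regular and its interval is slightly larger than one containing the support of ν₂. Then φ is regular. If m is feasible for φ, then (1 − η)m is feasible for ν₂ and $\eta\int m^2k\le1$. Hence $F_c(\varphi)\le F_c(\nu_2)+\sqrt{\eta J(k)}$.

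Each step increases $F_c$ and $|\cdot|_p$ by arbitrarily little. A final slight dilation makes $F_c<1$. ∎

**Proof of Proposition 2.** In both cases s → 0 and 1/s = O(n). By the definition of s,

$$\varepsilon=ns\ \text{ if }c_*>0,\qquad\varepsilon=n\big(s\sqrt{2c}+s^2/2\big)\ \text{ if }c_*=0.\tag{3}$$

We use q = 1 throughout.

*Upper bound: setup.* Fix $\alpha>\kappa_p(c_*)$. Take φ from Lemma 4, with support [−R, R], and let S = −φ′/φ.

Put ω = s if $c_*>0$, and ω = √(r + c) otherwise. Put $\tau=\omega^{1/10}$. Then s = O(ω) and ωτ⁻⁴ → 0. If $c_*=0$, then ε is also of the same order as nsω.

Let f₁ and g₁ be the distributions on ℤ proportional to φ(sk), restricted to |sk| ≤ R − τ and to |sk| ≤ R − τ + s, respectively. Their normalizing constants have ratio $1+O(se^{-1/\tau})$. Let f and g be their n-fold products.

On the larger interval, S, S′ and S″ are O(τ⁻⁴). For z in the support of f, x = sz and a ∈ K₁, Taylor's theorem gives

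$$\ln\frac{f(z)}{g(z+a)}=s\sum_ia_iS(x_i)+\frac{s^2}2\sum_ia_i^2S'(x_i)+o(\varepsilon),\tag{4}$$

uniformly in z and a. The remainder is $O(nse^{-1/\tau}+ns^3\tau^{-4})$.

All functions averaged below grow at most polynomially in 1/(R − |x|). Their moments under f₁ are therefore Riemann sums that converge to the corresponding moments under φ. In particular, the set $T_0=\{z\in\operatorname{supp}f:\|sz\|_p\le\alpha\}$ has f(T₀) → 1.

We will find T ⊂ T₀ with f(T) → 1 and a constant b < 1 such that, for every a ∈ K₁,

$$\Pr_{z\sim f}\big[z\in T\text{ and (4) exceeds }b\varepsilon\big]\le\delta_0.\tag{5}$$

This suffices when δ₀ = O(δ/n²). Conditioning f on T then gives a (bε + o(1), 2δ₀)-cover. Apply Theorem 1 with a constant γ < (1 − b)/(4B). Here $\bar H=O(n\ln n)$ and $V_\gamma=O(1)$. We obtain (ε, δ)-private noise, and Lemma 1 gives $\mathrm{Err}_p\le\alpha/s+O(1)$.

*Upper bound for $c_*>0$.* The second sum in (4) contributes O(ns²τ⁻⁴) = o(ε). Put $\Lambda(\lambda)=\int\ln\cosh(\lambda S)\,\varphi$. We use test functions χ·tanh(λS), with even cutoffs χ increasing to 1 on (−R, R). Note that

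$$\int m'\varphi=\int mS\varphi,\qquad\psi(\tanh y)=y\tanh y-\ln\cosh y.$$

There are two cases.

- Suppose $\int\psi(\tanh\lambda S)\varphi<c_*$ for all λ. Letting λ → ∞ gives $\int|S|\varphi\le F_{c_*}(\varphi)<1$. Let T be the part of T₀ on which the average of |S(xᵢ)| is at most $\int|S|\varphi+\eta$. For small η, (5) holds with δ₀ = 0.
- Otherwise, $\int\psi(\tanh\lambda S)\varphi=c_*$ for some λ > 0. Then $(c_*+\Lambda(\lambda))/\lambda\le F_{c_*}(\varphi)<1$. Let T be the part of T₀ on which the average of ln cosh(λS(xᵢ)) is at most Λ(λ) + η. Membership in T depends only on the moduli |xᵢ|. Given these, the signs are independent and uniform, so Chernoff's bound gives
$$\Pr\Big[z\in T,\ \sum_ia_iS(x_i)>n\,\frac{c_*+\Lambda(\lambda)+2\eta}{\lambda}\Big]\le e^{-n(c_*+\eta)}.$$
For small η this is (5), with δ₀ = o(δ/n²).

*Upper bound for $c_*=0$.* Let $J=\int S^2\varphi=\int S'\varphi$. The test functions χS/√J show that $\sqrt J\le F_0(\varphi)<1$.

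Put L′ = L + 2 ln n if ε + L ≥ ln² n, and L′ = L + 2 otherwise. In both cases L′/n = c + o(ω²). By the inequalities of Bernstein and Hoeffding, the following two bounds hold outside an event of probability $2e^{-L'}$:

$$\sum_ia_iS(x_i)\le\sqrt{2n(J+o(1))L'}+O(\tau^{-4}L')=n\big(\sqrt{2Jc}+o(\omega)\big),$$

$$\sum_ia_i^2S'(x_i)\le n(J+o(1))+O\big(\tau^{-4}\sqrt{nL'}\big)=n(J+o(1)).$$

By (3), the expression (4) is then at most (√J + o(1))ε. If ε + L ≥ ln² n, this proves (5) with T = T₀ and δ₀ = 2δ/n².

If ε + L < ln² n, we use f itself as the noise. On its support, f ≥ g. The vector z + a leaves that support with probability $O(ne^{-1/(2\tau)})$. This is o(δ), because $\tau\le(\ln^2n/n)^{1/20}$ and $\delta>e^{-\ln^2n}$. The total exceptional probability is at most 2e⁻²δ + o(δ), so f is (ε, δ)-private. Since f(T₀) → 1 and $\|sz\|_\infty\le R$ always, we get $\mathrm{Err}_p\le(\alpha+o(1))/s$.

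*Lower bound: setup.* Suppose that, along a subsequence, ADP mechanisms have error at most α/s with probability at least β > 0 on every dataset. Lemmas 1 and 5 give private noise W and a limit type ν of sW with $|\nu|_p\le\alpha$. It suffices to show that $F_{c_*}(\nu)\le1$.

Suppose not. Shrinking a feasible function slightly, we find m and η > 0 with the following property. Whenever the type of x = sW lies in a suitable neighborhood of ν,

$$\frac1n\sum_im'(x_i)\ge1+\eta.$$

In addition, the average of ψ(m(xᵢ)) is at most a constant $c_1<c_*$ if $c_*>0$, and the average of m(xᵢ)² is at most 1 − η if $c_*=0$. Call such W *typical*. Typical W occur with probability bounded away from zero.

Passing to a subsequence, either ε → ∞ or ε is bounded. In the first case put t = 1. In the second, take integers t → ∞ with t = o(min{n, L}). By group privacy, W is $(t\varepsilon,\delta_t)$-private for {−t, t}ⁿ, where $\delta_1=\delta'$ and $\delta_t=te^{t\varepsilon}\delta'$ for t > 1.

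Put d = ts. Then d → 0 and tε → ∞. Moreover:

- If $c_*>0$, then nd = tε and $\frac1n\ln(1/\delta_t)\to c_*$.
- If $c_*=0$, then $n(d\sqrt{2c}+d^2/2)\sim t\varepsilon$ and $\ln(1/\delta_t)\sim L$. For t > 1 this uses $s\sim r/\sqrt{2c}$ and tε = o(L).

We apply Lemma 2 with shifts A = tξ, where ξ ∈ {−1, 1}ⁿ. Let P₀ be uniform, and let

$$P(\xi|z)=\prod_i\frac{1+\theta\xi_im(sz_i)}2,\qquad Q(\xi|y)=\prod_i\frac{1+\theta'\xi_im(sy_i)}2 .$$

Given W, both log-ratios are sums of independent terms. We will choose θ, θ′ and u so that $e^u\delta_t\to0$ and so that, for typical W and v = (1 + η/2)tε, the event in Lemma 2 has conditional probability 1 − o(1). Since $e^{t\varepsilon-v}\to0$, this contradicts the lemma.

*Lower bound for $c_*>0$.* Take θ = θ′ = 1. The first log-ratio has mean $\sum_i\psi(m(x_i))\le nc_1$ and variance O(n). Take $u=nc_2$ with $c_1<c_2<c_*$.

The i-th term of the second log-ratio is

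$$\ln\frac{1+\xi_im(x_i+d\xi_i)}{1+\xi_im(x_i)}=\frac{d\,m'(x_i)}{1+\xi_im(x_i)}+O(d^2).$$

It has mean d·m′(xᵢ) + O(d²) and variance O(d²). The sum therefore has mean at least (1 + η − o(1))tε and standard deviation O(tε/√n). Chebyshev's inequality completes this case.

*Lower bound for $c_*=0$.* Take θ = √(2c) and θ′ = θ + d. Both tend to 0. The first log-ratio has mean $\sum_i\psi(\theta m(x_i))\le(1-\eta+o(1))L$ and variance O(L). Take u = (1 − η/2)L, and recall that L → ∞.

The i-th term of the second log-ratio is $\ln\big(1+\xi_iD_i/(1+\theta\xi_im(x_i))\big)$, where

$$D_i=\theta'm(x_i+d\xi_i)-\theta m(x_i)=d\,m(x_i)+\theta'd\,\xi_im'(x_i)+O(\theta'd^2).$$

Expanding the logarithm to second order shows that this term has variance O(d²) and mean

$$\theta'd\,m'(x_i)-\tfrac12d^2m(x_i)^2+O(\theta'd^2).$$

Since θ′d − d²/2 = θd + d²/2, the sum has mean at least (1 + η − o(1))tε. Its variance is O(nd²) = O(tε). Chebyshev's inequality again completes the argument. ∎

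**Proof of Theorem 2.** It suffices to treat subsequences on which (r, c) converges. Propositions 1 and 2 then provide a threshold α that depends only on the sequence of pairs (r, c). We must show that $E_p(r,c)\sim\alpha$.

Consider the j-th pair $(r_j,c_j)$. Proposition 1, applied with this pair held fixed, gives

$$\mathrm{Err}_p\big(N,\ r_jN,\ e^{-c_jN}\big)\to E_p(r_j,c_j)\qquad(N\to\infty).$$

Choose $N_j\ge n_j$ so that the ratio of the two sides is within 1/j of 1. The sequence $(N_j,r_jN_j,e^{-c_jN_j})$ is admissible and has the same pairs $(r_j,c_j)$. By Propositions 1 and 2, its optimal error is therefore asymptotic to $\alpha_j$. Hence $E_p(r_j,c_j)\sim\alpha_j$. ∎
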